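# Flocking under topological interactions: the optimal constant in the robustness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile agents with second-order dynamics, each of which aligns its velocity with its $m$ closest neighbors. A theorem of Martin ensures that a robust subgraph of the initial network is preserved and that the agents flock. It requires the subgraph to have a spanning tree, and the initial velocity diameter to be at most a constant times the robustness margin. The constant depends on $m$, on the depth $D$ of the tree and on the numbers of links between its levels. For $D\ge2$ and positive link numbers, we determine the largest constant for which this statement holds for all group sizes and dimensions. With one link between levels and $m\ge2$, it exceeds the earlier constant by a factor of at least $2^{D-2}$. If moreover $D\ge5$, it is also optimal for flocking alone. In the remaining cases it is optimal for flocking alone within a factor of two. The extremal examples are high-dimensional.

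## 1. Introduction

A group of mobile agents is said to flock when local exchanges of information lead all of them to a common velocity. General consensus theorems give this conclusion when the communication network stays sufficiently connected [11, 13]. When the network is determined by the positions, connectivity depends on the trajectory, and one needs conditions on the initial state instead.

Field observations indicate that starlings interact with a fixed number $m$ of closest neighbors [3]. For this non-symmetric rule, Martin [9] obtained such a condition by adapting the robustness method of Martin and Girard [10]. He considers the subgraph $H_\rho$ of initial interactions which withstand disturbances of size $\rho$ on the distances. If $H_\rho$ has a spanning tree and the initial velocity diameter is at most $(\tilde c/\tilde T)\rho$, then $H_\rho$ is preserved and the agents flock. The constant $\tilde c/\tilde T$ is recalled in Section 3.3. For depth $D$, one link between levels and large $m$, it contains the factor $(em)^{1-D}$.

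Cucker and Dong [6] later studied a Cucker–Smale version of the rule. They showed in particular that no smallness assumption is needed when $m$ exceeds half of the population and the weights decay slowly enough. Dong, Ha and Kim [7] added delays. Mean-field limits and well-posedness for related models are treated in [8, 12]. For fixed digraphs, Cotil [5] refined the flocking conditions by a probabilistic method. His constant for general digraphs also contains $(em)^{1-D}$, with $D$ a coalescence diameter. To our knowledge, the best constant in Martin's theorem was not known.

In this paper we determine it, for depth $D\ge2$ and positive link numbers, among constants that do not depend on the number of agents or on the dimension. For instance, with $m\ge2$ and one link between levels, it equals
$$
\frac{2}{\Phi+\sqrt{\Phi^2+\Phi\Psi+\Psi^2}},\qquad \Phi=m^{D-1},\quad \Psi=1+m+\dots+m^{D-2}.
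$$
In this case, if $D\ge5$, every larger constant admits a group which splits forever.

### 1.1. Problem formulation

The agents $i\in\mathcal N=\{1,\dots,n\}$ move in $\mathbb R^d$ according to
$$
\dot x_i=v_i,\qquad \dot v_i=\sum_j a_{ij}(t)(v_j-v_i).\tag{1}
$$
Here $a_{ij}(t)=1$ if $j$ is one of the $m$ other agents closest to $i$, and $a_{ij}(t)=0$ otherwise. In the first case, $j$ is a *neighbor* of $i$, and $i$ *listens to* $j$. This defines the interaction graph $G(t)$. Ties may be broken in any measurable way. A *trajectory* is a locally absolutely continuous solution on $\mathbb R^+$.

The velocity diameter is $\Delta(t)=\max_{i,j}\|v_i(t)-v_j(t)\|$. Flocking, or velocity alignment, means that all the $v_i$ converge to the same limit.

Let $d_{ij}=\|x_i(0)-x_j(0)\|$ and $\rho>0$. In the graph $H_\rho$, agent $i$ listens to $j\neq i$ when
$$
\bigl|\{k\notin\{i,j\}:\ d_{ik}<d_{ij}+2\rho\}\bigr|<m .
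$$

### 1.2. Approach

As in [9, 10], a preserved hierarchy contracts the velocities, and the contraction in turn preserves the hierarchy. We proceed in three steps.

(i) We confine the velocities of each level to a moving, shrinking copy of the initial convex hull (Theorem 4). The underlying comparison system is a continuous-time counterpart of the one of Angeli and Bliman [1].

(ii) An interaction is lost when a third agent overtakes a neighbor. We estimate the displacements of the three agents jointly, using the fact that one of them listens to another (Lemma 5). This step produces the exact constant.

(iii) We construct trajectories of (1) which come arbitrarily close to equality (Section 3). The difficulty is that the extremal networks must arise as nearest-neighbor graphs of moving points.

## 2. Sufficient conditions for flocking

### 2.1. Hierarchical structure

A *profile* consists of integers $m,D\ge1$ and $\alpha_1,\dots,\alpha_{D-1}\in\{1,\dots,m\}$. We put $\alpha_0=1$ and $\alpha_D=m$. Following [2, 9], we consider nested sets
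$$
\{r\}=U_0\subseteq U_1\subseteq\dots\subseteq U_D=\mathcal N .
$$

**Hypothesis 1.** Every agent of $U_1\setminus\{r\}$ listens to $r$. For $1\le l\le D-1$, every agent of $U_{l+1}$ has at least $\alpha_l$ neighbors in $U_l$.

In [9], $U_l$ is the set of agents reached from the root $r$ in at most $l$ steps of $H_\rho$, and each $\alpha_l$ is as large as possible. We call this the *canonical* structure. Our sufficient condition allows any nested sets.

Define $\theta_{D-1},\dots,\theta_0$ successively by
$$
\alpha_p\theta_p=1+\sum_{l=p+1}^{D-1}\bigl(m-\max(\alpha_p,\dots,\alpha_l)\bigr)\theta_l ,\tag{2}
$$
and set
$$
h_p=\sum_{l<p}\theta_l,\qquad \Theta=h_D,\qquad \Psi=\frac{h_{D-1}}m,\qquad \Phi=\Theta-\Psi .
$$
The constant of our main result is $2/S$, where
$$
S=\Gamma(\Phi,\Psi),\qquad
\Gamma(F,Y)=\begin{cases}F+\sqrt{F^2+FY+Y^2}&\text{if } m\ge2,\\ 2F+Y&\text{if } m=1.\end{cases}\tag{3}
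$$
We have $\Theta<S\le2\Theta$, and the second inequality is strict for $D\ge2$. When $\alpha_1=\dots=\alpha_{D-1}=1$, which we write $\alpha\equiv1$, equation (2) gives $\theta_p=m^{D-1-p}$. For $m=1$ we obtain $S=D+1$.

### 2.2. Main results

**Theorem 2.** Let $\rho>0$ be such that $H_\rho$ satisfies Hypothesis 1, and assume that
$$
\Delta(0)\le\frac2S\,\rho .
$$
Then, along every trajectory of (1), $H_\rho\subseteq G(t)$ for all $t\ge0$, the agents flock, and $\Delta(t)\le e^{1-t/\Theta}\Delta(0)$.

The next theorem shows that the constant cannot be increased.

**Theorem 3.** Fix a profile with $D\ge2$. In each case below, there exist $n$, $d$, $\rho>0$ and initial data with $\Delta(0)\le\kappa\rho$ such that $H_\rho$ has a canonical structure with exactly this profile, the trajectory exists and is unique, and the stated failure occurs.

1. If $\kappa>2/S$, an edge of $H_\rho$ is lost.
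2. If $\kappa>2/S$, $\alpha\equiv1$, and either $m=1$ or $D\ge5$, the agents do not flock.
3. If $\kappa>2/\Theta$, the agents do not flock.
4. If $\alpha\equiv1$, $m\ge5$ and $\kappa>\frac{2(m-3)}{m-4}(m-2)^{1-D}$, the agents do not flock, with $d=1$ and $n=2m+D$.

By part 3, giving up the preservation of $H_\rho$ can improve the constant only by a factor smaller than two. Parts 1–3 use spaces of large dimension. Part 4 applies in every dimension, and its constant is asymptotic to twice ours when $m\to\infty$ with $D$ fixed.

Theorem 2 is proved in Section 2.5 and Theorem 3 in Section 3.2.

### 2.3. Contraction of the velocities

For $1\le p\le D$ and $l\le D$, let $q_{pl}=\max(\alpha_{p-1},\dots,\alpha_l)$ if $l\ge p-1$, and $q_{pl}=0$ otherwise. Under Hypothesis 1, an agent $i\in U_p$ has at least $q_{pl}$ neighbors in $U_l$, except when $(i,p,l)=(r,1,0)$.

The numbers $\beta_{pl}=q_{pl}-q_{p,l-1}$, $0\le l\le D$, are non-negative integers with sum $m$. Summation by parts gives
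$$
\sum_{l=0}^D\beta_{pl}y_l=my_D-\sum_{l=0}^{D-1}q_{pl}(y_{l+1}-y_l).\tag{4}
$$
The *level system*, with input $y_0$, is
$$
\dot y_p=-my_p+\sum_{l=0}^D\beta_{pl}y_l,\qquad 1\le p\le D.\tag{5}
$$
Let $z$ be its solution with input $z_0=0$ and $z_p(0)=1$. Let $\omega$ be its vector-valued solution with input $\omega_0=v_r$ and $\omega_p(0)=0$.

Consider also the Markov chain which, at the times of a Poisson process of rate $m$, jumps from $p\geq1$ to $l$ with probability $\beta_{pl}/m$, and is absorbed at $0$. Then $z_p(t)$ is the probability that the chain started at $p$ is not absorbed by time $t$. For $p\ge1$, it is positive and non-increasing in $t$.

Let $K$ be the convex hull of the initial velocities.

**Theorem 4.** We have $\int_0^\infty z_p=h_p$ and $z_D(t)\le e^{1-t/\Theta}$. If $G(s)$ satisfies Hypothesis 1 for $0\le s<t$, then
$$
v_i(t)-\omega_p(t)\in z_p(t)K\quad(i\in U_p),\qquad \omega_p(t)\in(1-z_p(t))K.\tag{6}
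$$
In particular, $\Delta(t)\le z_D(t)\Delta(0)$.

*Proof.* Let $B=(\beta_{pl})_{1\le p,l\le D}$. Equations (2) and (4) give $(mI-B)h=\mathbf 1$. Since $h_1,\dots,h_D>0$, the spectral radius of $B$ is smaller than $m$. Hence $z(t)=e^{t(B-mI)}\mathbf 1$ has integral $h$.

The matrix $e^{t(B-mI)}$ is non-negative, so $\int_t^\infty z=e^{t(B-mI)}h\le\Theta z(t)$. It follows that $\int_t^\infty z_D\le\Theta e^{-t/\Theta}$. For $t\ge\Theta$ this gives
$$
\Theta z_D(t)\le\int_{t-\Theta}^tz_D\le\Theta e^{1-t/\Theta},
$$
and for $t\le\Theta$ we use $z_D\le1$.

Fix $u\in\mathbb R^d$ and put $M_p=\max_{i\in U_p}\langle v_i,u\rangle$, so that $M_0\le\dots\le M_D$. At almost every time, $\dot M_p=\langle\dot v_i,u\rangle$ for a maximizing agent $i$. For this agent,
$$
\sum_ja_{ij}\langle v_j,u\rangle\le mM_D-\sum_{l=0}^{D-1}\Bigl(\sum_{j\in U_l}a_{ij}\Bigr)(M_{l+1}-M_l)\le\sum_{l=0}^D\beta_{pl}M_l .
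$$
The exceptional case $(i,p,l)=(r,1,0)$ does not affect the last inequality, since then $M_1=M_0$.

Thus $M$ is a subsolution of (5) with input $\langle v_r,u\rangle$, and
$$
M_p(t)\le\langle\omega_p(t),u\rangle+z_p(t)\max_{w\in K}\langle w,u\rangle .
$$
As $u$ is arbitrary, the first inclusion in (6) follows.

The function $M_D$ is non-increasing, so $v_r$ stays in $K$. Moreover, $\omega_p$ is the convolution of $v_r$ with a non-negative kernel. The mass of this kernel on $[0,t]$ is $1-z_p(t)$, because $1-z$ solves (5) with input $1$ and zero initial value. This proves the second inclusion. ∎

### 2.4. Robustness of the hierarchical structure

Write $X_i(t)=x_i(t)-x_i(0)$. The following lemma is the main estimate. We prove it in Section 2.5.

**Lemma 5 (Three agents).** Let $\Delta(0)>0$. Assume that, for $0\le s<t$, the graph $G(s)$ satisfies Hypothesis 1 and $i$ listens to $j$. Then, for every agent $k$,
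$$
\|X_i(t)-X_j(t)\|+\|X_i(t)-X_k(t)\|<S\,\Delta(0).
$$

Call a triple $(i,j,k)$ *critical* if $i$ listens to $j$ in $H_\rho$ and $d_{ik}\ge d_{ij}+2\rho$.

**Lemma 6.** If $\|x_i(t)-x_j(t)\|<\|x_i(t)-x_k(t)\|$ for all critical triples, then $H_\rho\subseteq G(t)$.

*Proof.* Suppose that $i$ listens to $j$ in $H_\rho$ but not in $G(t)$. Then $m$ agents $k\notin\{i,j\}$ are at least as close to $i$ as $j$ is. By the definition of $H_\rho$, one of them forms a critical triple $(i,j,k)$, a contradiction. ∎

### 2.5. Proofs

*Proof of Lemma 5.* If $D=1$, then $S=2\Theta$ and the claim follows from Theorem 4. Let $D\ge2$. Only the linear velocity equation is involved, so we may normalize $\Delta(0)=1$. With $\alpha=\alpha_{D-1}$, the last equation of (5) reads
$$
\dot y_D=-my_D+\alpha y_{D-1}+(m-\alpha)y_D=\alpha(y_{D-1}-y_D).\tag{7}
$$
Let $l=D-1$ if $j\in U_{D-1}$, and $l=D$ otherwise. Put
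$$
\chi(s)=\frac{1-e^{-m(t-s)}}m,\qquad \Omega=\int_0^t\omega_D,\qquad Z=\int_0^tz_D,\qquad Y=\int_0^t\chi z_l .
$$

*Displacement of $i$.* At each time, give the label $D-1$ to $\alpha$ neighbors of $i$ lying in $U_{D-1}$, and the label $D$ to the other neighbors, in such a way that $j$ has label $l$. Apply (6) to each neighbor with its label. Together with (7), this yields
$$
\frac{d}{ds}(v_i-\omega_D)=-m(v_i-\omega_D)+(v_j-\omega_l)+\zeta,
$$
where $\zeta\in gK$ and $g=\alpha z_{D-1}+(m-\alpha)z_D-z_l\ge0$. Solving and integrating, we get
$$
X_i-\Omega=\chi(0)v_i(0)+\int_0^t\chi\zeta+\int_0^t\chi\,(v_j-\omega_l).
$$
Set $F=\chi(0)+\int_0^t\chi g$. The same computation for $z_D$ shows that $Z=F+Y$. By convexity, there are $P,Q\in K$ such that
$$
\int_0^t\chi\,(v_j-\omega_l)=YQ,\qquad X_i-\Omega=FP+YQ .
$$

*Displacements of $j$ and $k$.* We have
$$
X_j-\Omega=mYQ+\int_0^te^{-m(t-s)}(v_j-\omega_l)\,ds+\int_0^t(\omega_l-\omega_D).
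$$
The second term belongs to $(\int_0^tz_l-mY)K$. The third vanishes if $l=D$. If $l=D-1$, then (6) and (7) give
$$
\int_0^t(\omega_l-\omega_D)=\frac{\omega_D(t)}\alpha\in\frac{1-z_D(t)}\alpha K=\Bigl(\int_0^t(z_D-z_l)\Bigr)K .
$$
All these coefficients are non-negative. Hence $Z\ge mY$, and there are $O,C\in K$ such that
$$
X_j-\Omega=mYQ+(Z-mY)O,\qquad X_k-\Omega=ZC .
$$

*Joint estimate.* The set $K$ has diameter $1$. With $\delta=\|P-Q\|\le1$, we obtain
$$
\|X_i-X_j\|=\|(m-1)Y(P-Q)+(Z-mY)(P-O)\|\le F-(m-1)Y(1-\delta),
$$
$$
\|X_i-X_k\|^2=ZF\|P-C\|^2+ZY\|Q-C\|^2-FY\delta^2\le Z^2-FY\delta^2 .
$$
If $m=1$, the sum of the two norms is at most $F+Z=\Gamma(F,Y)$. If $m\ge2$, the function
$$
\delta\mapsto F-(m-1)Y(1-\delta)+\sqrt{Z^2-FY\delta^2}
$$
has derivative at least $(m-2)Y\ge0$ on $[0,1]$, because $Z^2-FY\ge F^2$. The sum is therefore at most the value at $\delta=1$, which is again $\Gamma(F,Y)$.

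Since $\chi<1/m$, we have $Y\le h_l/m$ and
$$
F<\frac1m\Bigl(1+\int_0^\infty g\Bigr)=\Theta-\frac{h_l}m .
$$
Finally, $\partial_F\Gamma\ge1\ge\partial_Y\Gamma\ge0$ and $h_l\ge h_{D-1}$. Consequently,
$$
\Gamma(F,Y)<\Gamma\Bigl(\Theta-\frac{h_l}m,\frac{h_l}m\Bigr)\le\Gamma(\Phi,\Psi)=S.\qquad∎
$$

*Proof of Theorem 2.* The case $\Delta(0)=0$ is immediate. Otherwise, suppose that the condition of Lemma 6 fails at some time. Let $t>0$ be the first such time, and let $(i,j,k)$ be a critical triple for which it fails. On $[0,t)$ we have $H_\rho\subseteq G(s)$, so Lemma 5 applies. With the triangle inequality, it gives
$$
2\rho\le d_{ik}-d_{ij}\le\|X_i(t)-X_j(t)\|+\|X_i(t)-X_k(t)\|<S\Delta(0)\le2\rho ,
$$
which is impossible. Thus $H_\rho$ is preserved, and Theorem 4 gives the decay of $\Delta$. Since $\|\dot v_i\|\le m\Delta$ is integrable, the velocities converge to a common limit. ∎

**Remark 7.** A canonical structure may have some $\alpha_l=0$, and the constant of [9] is then zero. Adding the loops $a_{ii}=1$ leaves (1) unchanged and gives Hypothesis 1 with $m+1$ neighbors and $\alpha\equiv1$. The proof of Theorem 4 allows loops. Replacing Lemma 5 by the bound $2\int_0^t\Delta$, we obtain preservation and flocking whenever $H_\rho$ has a spanning tree of depth $D$ and $\Delta(0)\le m\rho/((m+1)^D-1)$.

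## 3. Analysis of the bound

### 3.1. Trajectories with one switching time

Our examples follow a graph $G^-$ until a time $t^*$ and a graph $G^+$ afterwards. In both graphs every agent has $m$ neighbors, and $G^-$ has a spanning tree.

For $i\ne j$, put $s_{ij}=-1$, $0$ or $1$ according as $i$ listens to $j$ in both graphs, in exactly one, or in neither. Positions $x^*$ *realize* the two graphs if there are radii $R_i^*$ such that
$$
\operatorname{sign}(\|x_i^*-x_j^*\|-R_i^*)=s_{ij}\qquad(i\neq j).
$$
The next lemma uses the classical device of prescribing the order of distances by perturbing a regular simplex. See [4], and [14] for the realization of nearest-neighbor graphs.

**Lemma 8.** Suppose that each agent has a *site* $\bar x_i$, a *radius* $R_i\ge0$ and a *rank* $\pi_i\in\mathbb R$ such that:

- $\|\bar x_i-\bar x_j\|\le R_i$ if $s_{ij}\le0$, and $\|\bar x_i-\bar x_j\|\ge R_i$ if $s_{ij}\ge0$;
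- $\pi_i>\pi_j$ if $s_{ij}<s_{ji}$, and $\pi_i=\pi_j$ if $s_{ij}=s_{ji}=0$.

Sites may coincide. Then, in a space with $n$ more dimensions, there are realizations arbitrarily close to $\bar x$.

*Proof.* The condition on ranks allows us to choose numbers $\delta_{ij}=\delta_{ji}$ with $\operatorname{sign}(\delta_{ij}-\pi_i)=s_{ij}$. For small $\tau>0$, the matrix with diagonal entries $1$ and off-diagonal entries $-\tau\delta_{ij}$ is positive definite. It is thus the Gram matrix of unit vectors $\xi_i$, and $\|\xi_i-\xi_j\|^2=2+2\tau\delta_{ij}$. For any $\sigma>0$, take
$$
x_i^*=(\bar x_i,\sigma\xi_i),\qquad (R_i^*)^2=R_i^2+\sigma^2(2+2\tau\pi_i).\qquad∎
$$

Fix a realization $x^*$ and a time $t^*>0$. Take initial velocities equal to $\varepsilon$ times a fixed family of diameter $1$, so that $\Delta(0)=\varepsilon$. Solve the linear velocity equation with $G^-$ before $t^*$ and $G^+$ after it, and define
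$$
x(t)=x^*+\int_{t^*}^tv .
$$
A *switch* is a triple $(i,j,k)$ such that $i$ listens to $j$ only in $G^-$ and to $k$ only in $G^+$. Its *margin* $\mu=\|x_i-x_k\|-\|x_i-x_j\|$ vanishes at $t^*$.

**Lemma 9.** Assume the following.

(a) Either $G^+$ has a spanning tree, or it is the disjoint union of two graphs with spanning trees. In the latter case, their limit velocities are $0$ and $\varepsilon\bar w\ne0$, and $\langle x_i^*-x_j^*,\bar w\rangle\ge0$ for all $j$ in the first and $i$ in the second.

(b) For small $\varepsilon$, every margin satisfies $\dot\mu<0$ on $[0,t^*]$ and $\mu<0$ on $(t^*,\infty)$.

Then, for small $\varepsilon$, $(x,v)$ is the unique trajectory of (1) with its initial data, and $H_\rho=G^-$ for $\rho=\frac12\min\mu(0)$.

*Proof.* On a fixed graph with a spanning tree, velocities converge exponentially to a common value (Theorem 4, with the loops of Remark 7). Hence all relative positions before $t^*$, and those within a component of $G^+$ after $t^*$, remain within $O(\varepsilon)$ of their values at $t^*$, uniformly in time. By (a), distances between components never fall more than $O(\varepsilon)$ below their values at $t^*$.

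Every comparison between a neighbor and a non-neighbor which is strict at $t^*$ therefore persists. The remaining comparisons are the margins, whose signs are given by (b). So $(x,v)$ is a trajectory.

Any trajectory with the same data agrees with it up to $t^*$. Its margins are continuously differentiable near $t^*$, with negative derivatives. It therefore follows $G^+$ just after $t^*$, and agrees with $(x,v)$ from then on.

At time $0$, the margins are $O(\varepsilon)$ and the other gaps between neighbors and non-neighbors are bounded away from zero. Thus all these gaps are at least $2\rho$, which means that $H_\rho=G^-$. ∎

To check (b), let $\hat f(t)$ be the unit vector along $x_k(t)-x_i(t)$, and $\hat e(t)$ the unit vector along $x_i-x_j$ at time $\min(t,t^*)$. Put
$$
\gamma=\langle v_i-v_j,\hat e\rangle+\langle v_i-v_k,\hat f\rangle .
$$
Using the convexity of the norm after $t^*$, we have
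$$
\dot\mu=-\gamma\ \text{ on }[0,t^*],\qquad \mu(t)\le-\int_{t^*}^t\gamma\ \text{ for }t>t^*.\tag{8}
$$
Whenever we use Lemma 8, we fix a small $\eta>0$ and take $\sigma$, then $\varepsilon$, small. The vectors $\hat e$ and $\hat f$ then stay within $\eta$ of the directions of $\bar x_i-\bar x_j$ and $\bar x_k-\bar x_i$ at all times.

Let $e_A,e_B$ be unit vectors with $\langle e_A,e_B\rangle=\frac12$. For $m,D\ge2$ we have $0<\Psi<\Phi$, and we define
$$
\Lambda=\sqrt{\Phi^2+\Phi\Psi+\Psi^2},\qquad f=\frac{\Phi e_A-\Theta e_B}{\Lambda},
$$
$$
\lambda=\langle e_A,f\rangle=\frac{\Phi-\Psi}{2\Lambda},\qquad \nu=-\langle e_B,f\rangle=\frac{\Phi+2\Psi}{2\Lambda}.
$$
Then $\|f\|=1$, $0<\lambda<\frac12<\nu<1$, and
$$
(1+\lambda)\Phi+\nu\Theta=S.\tag{9}
$$

**Lemma 10.** Let $m,D\ge2$. Consider a switch with $\bar x_i-\bar x_j=e_A$, $\bar x_k-\bar x_i=f$ and
$$
v_j=0,\qquad v_i=\varepsilon(\phi_ie_A+\psi_ie_B),\qquad v_k=\varepsilon(\phi_ke_B+\psi_ke_A).
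$$
Assume that $\phi_i,\phi_k>0$ and that $\psi_i,\psi_k\ge0$ vanish on $[0,t^*]$. Assume also that $\int_{t^*}^t\psi_i$ and $\int_{t^*}^t\psi_k$ are at most $\int_{t^*}^t\phi_k$ for $t>t^*$. Then, for small $\eta$, the margin satisfies (b), and
$$
\mu(0)\ge\varepsilon\int_0^{t^*}\bigl((1+\lambda-2\eta)\phi_i+(\nu-\eta)\phi_k\bigr).
$$

*Proof.* We have
$$
\gamma/\varepsilon\ge(1+\lambda-2\eta)\phi_i+(\nu-\eta)\phi_k-(\nu-\tfrac12+2\eta)\psi_i-(\lambda+\eta)\psi_k .
$$
The right-hand side is positive on $[0,t^*]$. Its integral over $[t^*,t]$ is at least $(\frac12-\lambda-4\eta)\int_{t^*}^t\phi_k>0$. We conclude by (8). ∎

### 3.2. Optimality of the bound

We now prove Theorem 3. Every example contains $m+1$ *leaders*, including the root $r$, which listen to each other and are at rest. Lemma 9 gives $\Delta(0)/\rho=2\varepsilon/\min\mu(0)$, so we have to check (a) and (b) and bound $\mu(0)/\varepsilon$ from below.

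**Towers.** A *tower* of height $N\ge D+1$ has $m$ agents of each type $(g,p)$, where $1\le g\le N$ and $1\le p\le D$. Agents with $g=1$ listen to $r$ and to $m-1$ other leaders. For $g\ge2$, an agent of type $(g,p)$ listens to $\beta_{pl}$ agents of type $(g-1,l)$ for each $l\ge1$, and to $r$ if $p=1$. A *top* is one further agent, of type $(N+1,D)$, attached by the same rule. Leaders have rank $0$, and type $(g,p)$ has rank $g$.

By induction, an agent of type $(g,p)$ is at graph distance $\min(g,p)$ from $r$. Let $1\le l\le D-1$ and consider the canonical set $U_l$. Leaders and agents with $g\le l+1$ have all their neighbors in $U_l$. Agents with $p\le l+1$ have at least $q_{pl}\ge\alpha_l$ neighbors there. Agents of type $(N,l+1)$ have exactly $\alpha_l$. The canonical profile is therefore the prescribed one.

If all agents of a tower start with velocity $\varepsilon w$, then type $(g,p)$ has velocity $\varepsilon\phi_{g,p}(t)w$. Here $\phi_{g,p}(t)$ is the probability that the chain of Section 2.3, started at $p$, is not absorbed and has made fewer than $g$ jumps by time $t$. It is non-increasing in $t$ and increases to $z_p(t)$ as $g\to\infty$. It is also non-decreasing in $p$: since $q_{pl}$ is non-increasing in $p$, two copies of the chain can be coupled monotonically with the same jump times.

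*Proof of part 1 for $m\ge2$.* Take three towers $A,B,C$ with initial velocities $\varepsilon e_A$, $\varepsilon e_B$ and $0$. Add a top $i$ to $A$ and a top $k$ to $B$. In $G^-$, replace one neighbor of $i$ of type $(N,D-1)$ by an agent $j$ of the same type in $C$. This does not change the profile. In $G^+$, agent $i$ listens to $k$ instead of $j$. The graph $G^+$ has a spanning tree, so (a) holds.

Raise the rank of $i$ to $N+2$. Place $i,j,k$ at $0,-e_A,f$, and all other agents at
$$
\bar x_\circ=\frac{f-e_A}{\|f-e_A\|}.
$$
The angle between $-e_A$ and $f$ lies between $90^\circ$ and $120^\circ$. So $j$ and $k$ are at a common distance $R\le1$ from $\bar x_\circ$, and more than $1$ apart. Lemma 8 applies with radius $1$ for $i$, radius $R$ for $j$ and $k$, and radius $0$ for the others.

The velocities have the form required in Lemma 10, with $\psi_k=0$ and $\dot\psi_i=-m\psi_i+\phi_k$ after $t^*$. As $N,t^*\to\infty$,
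$$
\int_0^{t^*}\phi_k\to\Theta,\qquad
\int_0^{t^*}\phi_i\to\frac{1+(\alpha_{D-1}-1)h_{D-1}+(m-\alpha_{D-1})h_D}m=\Phi .
$$
By (9), $\mu(0)/\varepsilon$ can be made larger than any number below $S$. The edge from $j$ to $i$ belongs to $H_\rho$ and is lost. ∎

*Proof of parts 1 and 2 for $m=1$.* Take two chains $A_1,\dots,A_D$ and $B_1,\dots,B_D$, with initial velocities $\varepsilon e_A$ and $\varepsilon e_B$. In $G^-$ each agent listens to its predecessor, where $A_0=B_0=r$. In $G^+$, the agents $A_D$ and $B_D$ listen to each other instead.

Place $A_D,A_{D-1},B_D,B_{D-1}$ at $e_B,\ e_B-e_A,\ e_A,\ e_A-e_B$, with radius $1$. Place all other agents at $0$, with radius $0$. Lemma 8 applies with rank $0$ for the leaders and rank $p$ for $A_p,B_p$. Condition (a) holds with $\bar w$ a positive multiple of $e_A+e_B$.

By symmetry, it suffices to consider the switch $(i,j,k)=(A_D,A_{D-1},B_D)$. Here $z_p(t)=e^{-t}\sum_{l<p}t^l/l!$. Up to time $t^*$,
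$$
\gamma\ge\varepsilon(1-\eta)(2z_D-z_{D-1})>0,\qquad\text{and}\qquad\int_0^\infty(2z_D-z_{D-1})=D+1=S .
$$
After $t^*$, the vector $v_i-v_k$ is a positive multiple of $e_A-e_B$, and $v_i$ is $\varepsilon z_D(t^*)$ times a convex combination of $e_A$ and $e_B$. Hence
$$
\gamma\ge\varepsilon\bigl((\tfrac12-\eta)z_D(t^*)-z_{D-1}(t^*)\bigr),
$$
which is positive for large $t^*$. Thus (b) holds, and the pair $A_D,B_D$ leaves the group. ∎

*Proof of part 2 for $m\ge2$ and $D\ge5$.*

*The graphs.* A *block ending at level $l_0$* consists of $m$ agents of level $D$, two agents of level $D-1$, and one agent of each level $D-2,\dots,l_0$. Number the agents of level $D$ from $1$ to $m$. The interactions within a block are as follows.

- The agents of level $D$ listen to each other. Agents $1,\dots,m-1$ also listen to the first agent of level $D-1$, and agent $m$ to the second.
- The second agent of level $D-1$ listens to agents $2,\dots,m$. Every other agent of level below $D$ listens to agents $1,\dots,m-1$.
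- For $l_0<l<D$, each agent of level $l$ also listens to the agent of level $l-1$.

Group $A$ has a *near* block ending at level $1$ and a *far* block ending at level $3$. The level-$3$ agent of the far block listens to the level-$2$ agent of the near block. The level-$1$ agent, called the *gate*, listens to $r$. Group $B$ is a copy of $A$. This defines $G^-$, whose canonical profile has depth $D$ and $\alpha\equiv1$.

In $G^+$, each gate replaces $r$ by a level-$D$ agent of the far block of the other group. The two groups then form a component with a spanning tree, separate from the leaders.

Give rank $0$ to the leaders and to level $D$, and rank $l$ to each other level $l$. Whenever a level-$D$ agent listens to another agent, the relation is mutual. The rank condition of Lemma 8 follows.

*The sites.* Let $f'$ be obtained from $f$ by exchanging $e_A$ and $e_B$. Place the leaders at $0$, and the gates of $A$ and $B$ at $e_A$ and $e_B$. Place the level-$D$ agents of the far blocks of $B$ and $A$ at $e_A+f$ and $e_B+f'$, respectively. These five sites have mutual distances at least $1$, because $\langle f,e_A\rangle>0$ and $\langle f,e_A-e_B\rangle>0$.

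In each group, the two sites already chosen are at a distance $\ell\in(1,2]$. On this segment, build a trapezoid with three unit sides, using a new dimension. Put the level-$2$ agent at the new vertex next to the gate, and the level-$3$ agent of the far block at the other new vertex. The diagonals have length $\sqrt{1+\ell}>1$.

Each block now has two sites at distance $1$. Complete them to a regular unit simplex, using new dimensions for each block. All level-$D$ agents of the block share one vertex, and every other agent has its own.

In each of these operations, a new vertex lies at height at least $\sqrt3/2$ above a point within $1/2$ of an endpoint of the base segment. That point is at distance at least $1/2$ from all other earlier sites. By induction, distinct sites are at distance at least $1$. Lemma 8 therefore applies, with radius $0$ for the leaders and radius $1$ for all other agents.

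*The motion.* Give $A$ and $B$ the initial velocities $\varepsilon e_A$ and $\varepsilon e_B$. At level $l$, the velocity is $\varepsilon(\phi_le_A+\psi_le_B)$ in $A$ and $\varepsilon(\phi_le_B+\psi_le_A)$ in $B$. Up to time $t^*$, we have $\phi=z$ and $\psi=0$. Afterwards, $\phi$ and $\psi$ solve (5) with inputs $\phi_0=\psi_D$ and $\psi_0=\phi_D$.

Thus $\phi_l>0$ and $\psi_l\ge0$. Starting from $t^*$, the function $\psi_l$ is the convolution of $\phi_D$ with a non-negative kernel of mass at most $1$, so $\int_{t^*}^t\psi_l\le\int_{t^*}^t\phi_D$. Lemma 10 applies to both switches, by symmetry. Since
$$
\int_0^\infty z_1=m^{D-1}=\Phi,\qquad\int_0^\infty z_D=\Theta,
$$
equation (9) shows that $\mu(0)/\varepsilon$ can be made larger than any number below $S$.

It remains to check (a). The two groups reach a common velocity, so $\phi_l$ and $\psi_l$ have the same limit. This limit is positive, because $\min_l(\phi_l+\psi_l)$ does not decrease after $t^*$. Hence $\bar w$ is a positive multiple of $e_A+e_B$.

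All sites of the two groups project into the convex hull of $e_A$, $e_B$, $e_A+f$ and $e_B+f'$. On this set, the scalar product with $e_A+e_B$ is at least $\frac32+\lambda-\nu>0$. So (a) holds, and the two groups leave the leaders. ∎

*Proof of part 3.* Let $u_0,\dots,u_m$ be unit vectors with mutual scalar products $\frac12$, let $\bar u$ be their mean, and set $w_s=2\bar u-u_s$. Then $\|w_s\|=1$, $w_s-w_{s'}=u_{s'}-u_s$, and
$$
\langle\bar u,u_s\rangle=\frac{m+2}{2(m+1)}>\frac1{m+1}=\langle w_s,u_s\rangle>0.\tag{10}
$$
Take $m+1$ towers with tops $i_0,\dots,i_m$ and initial velocities $\varepsilon w_0,\dots,\varepsilon w_m$. In $G^+$, the tops listen only to each other. Place $i_s$ at $u_s$ with radius $1$, and all other agents at $0$ with radius $0$. Lemma 8 applies, and (a) holds with $\bar w$ a positive multiple of $\bar u$.

Consider a switch $(i_s,j,i_{s'})$ and put $\phi=\phi_{N+1,D}$. The velocity of $j$ is $\varepsilon\phi_jw_s$, where $\phi_j\le\phi$ is non-increasing. By (10), $\gamma\ge\varepsilon(1-\eta)\phi$ on $[0,t^*]$. Moreover, $\int_0^{t^*}\phi\to\Theta$ as $N,t^*\to\infty$.

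After $t^*$, the velocity $v_{i_s}$ is $\varepsilon\phi(t^*)$ times a convex combination of $w_s$ and $\bar u$. So (10) gives $\langle v_{i_s}-v_j,\hat e\rangle\ge0$. The difference $v_{i_s}-v_{i_{s'}}$ is a positive multiple of $u_{s'}-u_s$. Hence $\gamma>0$, condition (b) holds, and the tops leave the group. ∎

*Proof of part 4.* We give the realization on the line directly. Put $m$ agents of level $D$ at distinct points of $[-\frac1{10},0]$. For $1\le l<D$, put one agent of level $l$ at $(3/2)^{D-1-l}$. Let $i$ be the agent of level $1$, and $k$ the $m$-th agent on its left. Put $r$ at $2x_i^*-x_k^*$, and the other leaders at distinct points of $(x_r^*,x_r^*+\frac1{10}]$.

The agents of level $D$ listen to each other and to level $D-1$. Consider an agent of level $2\le l<D$, at position $x\ge1$. Level $l-1$ is at distance $x/2$, and the other agents on its right are at distance at least $5x/4$. The agents on its left are at distance less than $5x/4$, and all but one are farther than $x/2$. It therefore listens to level $l-1$ and to the $m-1$ closest agents on its left.

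The same holds for $i$ in $G^-$, with $r$ as level $0$. The only switch is $(i,r,k)$. The profile has depth $D$ and $\alpha\equiv1$.

Give all non-leaders the initial velocity $-\varepsilon$. Under $G^-$, level $l$ has velocity $-\varepsilon\phi_l$, where $\phi_0=0$ and
$$
\dot\phi_l=-m\phi_l+\phi_{l-1}+\sum_{s=1}^{m-1}\phi_{\min(l+s,D)} .
$$
Put $\delta_l=\phi_l-\phi_{l-1}$ for $1\le l\le D$, and $\delta_l=0$ for $l>D$. Initially $\delta_1=1$ and the other differences vanish. They satisfy
$$
\dot\delta_1=-\delta_1+\sum_{s=1}^{m-1}(m-s)\delta_{1+s},\qquad
\dot\delta_l=-m\delta_l+\delta_{l-1}+\sum_{s=1}^{m-1}\delta_{l+s}\quad(2\le l\le D).
$$
Hence $\delta_l\ge0$ and $\dot\delta_1\ge-\delta_1$. Since $-m+(m-2)+\frac1{m-3}\le-1$, the functions $(m-2)^{1-l}\delta_1$ form a supersolution of the equations with $l\ge2$. It follows that
$$
\delta_l\le(m-2)^{1-l}\phi_1,\qquad \phi_1\le\phi_l\le\frac{m-2}{m-3}\,\phi_1 .
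$$
From $\dot\phi_D=-\delta_D$ we get $\int_0^\infty\delta_D=1$, and so $\int_0^\infty\phi_1\ge(m-2)^{D-1}$.

The margin satisfies $\dot\mu=2v_i-v_k$. Up to time $t^*$, this is at most $-\varepsilon\frac{m-4}{m-3}\phi_1$, which gives the required bound on $\mu(0)$ as $t^*\to\infty$. Afterwards, the non-leaders form a separate component with a spanning tree. Their velocities stay between $-\frac32\varepsilon\phi_1(t^*)$ and $-\varepsilon\phi_1(t^*)$. Both (a) and (b) follow. ∎

### 3.3. Comparison with the earlier bound

The constant $\tilde c/\tilde T$ of [9] is the supremum of $c/T$ over $\tau_0,\dots,\tau_{D-1}>0$, where $T=\sum_p\tau_p$, $c=\prod_pc_p(\tau_p)$ and
$$
c_0(\tau)=\frac{1-e^{-(m+1)\tau}}{m+1},\qquad c_p(\tau)=e^{-m\tau}(e^{\alpha_p\tau}-1)\quad(p\ge1).
$$

**Proposition 11.** For every profile, $\tilde c/\tilde T\le1/\Theta\le2/S$, and the last inequality is strict if $D\ge2$. If $\alpha\equiv1$ and $m\ge2$, then
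$$
\frac{2/S}{\tilde c/\tilde T}\ge\Bigl(1-\frac1m\Bigr)\Bigl(1+\frac1{m-1}\Bigr)^{(m-1)(D-1)}\ge2^{D-2}.
$$

*Proof.* From a state at most $p+1$, each jump of the chain leads to a state at most $p$ with probability at least $\alpha_p/m$. For $p\ge1$, the chain is therefore in such a state after time $\tau$ with probability at least
$$
\sum_{s\ge1}e^{-m\tau}\frac{(m\tau)^s}{s!}\Bigl(\frac{\alpha_p}m\Bigr)^s=c_p(\tau).
$$
From state $1$, it is absorbed within time $\tau$ with probability at least $(1-e^{-m\tau})/m\ge c_0(\tau)$. So, from any state, absorption occurs within time $T$ with probability at least $c$. The mean absorption time $\Theta$ is then at most $T/c$. The comparison of $S$ with $2\Theta$ was noted after (3).

If $\alpha\equiv1$ and $m\ge2$, then $c_0(\tau_0)\le T$ and $\max c_p=\frac1m(1-\frac1m)^{m-1}$ for $p\ge1$. On the other hand, $1/\Theta\ge(1-\frac1m)m^{1-D}$. These inequalities give the second claim. ∎

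For the profile $m=1$, $D=2$ used in the simulations of [9], the constant rises from about $0.14$ to $2/3$. For $m=7$, in the range reported for starlings [3], with $\alpha\equiv1$ and $D=10$, the gain exceeds $3500$. In both cases, Theorem 3 shows that no larger constant guarantees flocking for all $n$ and $d$.

## 4. Conclusion

For every profile of depth at least two, $2/S$ is the largest constant, independent of $n$ and $d$, for which the robustness condition guarantees both the preservation of $H_\rho$ and velocity alignment. It is computed by the finite recursion (2), with no numerical optimization. It is also the exact constant for alignment alone when $\alpha\equiv1$ and either $m=1$ or $D\ge5$.

This optimality concerns the worst configuration with a given profile, and a particular configuration may tolerate larger velocities. Two questions remain open. The first is the exact constant for alignment alone for the other profiles, which lies between $2/S$ and $2/\Theta$. The second is the exact constant in a prescribed dimension, such as $d=2$ or $d=3$.

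## References

[1] D. Angeli, P.-A. Bliman, Tight estimates for convergence of some non-stationary consensus algorithms, *Systems Control Lett.* 57 (2008); arXiv:0706.0630.

[2] D. Angeli, P.-A. Bliman, Convergence speed of unsteady distributed consensus: decay estimate along the settling spanning-trees, *SIAM J. Control Optim.* 48 (2009).

[3] M. Ballerini et al., Interaction ruling animal collective behavior depends on topological rather than metric distance: evidence from a field study, *Proc. Natl. Acad. Sci. USA* 105 (2008).

[4] Y. Bilu, N. Linial, Monotone maps, sphericity and bounded second eigenvalue, *J. Combin. Theory Ser. B* 95 (2005).

[5] A. Cotil, Flocking of the Cucker–Smale and Motsch–Tadmor models on general weighted digraphs via a probabilistic method, arXiv:2202.04899.

[6] F. Cucker, J.-G. Dong, On flocks influenced by closest neighbors, *Math. Models Methods Appl. Sci.* 26 (2016).

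[7] J.-G. Dong, S.-Y. Ha, D. Kim, On the Cucker–Smale ensemble with $q$-closest neighbors under time-delayed communications, *Kinet. Relat. Models* 13 (2020).

[8] J. Haskovec, Flocking dynamics and mean-field limit in the Cucker–Smale-type model with topological interactions, *Physica D* 261 (2013).

[9] S. Martin, Multi-agent flocking under topological interactions, *Systems Control Lett.* 69 (2014); arXiv:1311.6046.

[10] S. Martin, A. Girard, Sufficient conditions for flocking via graph robustness analysis, *Proc. IEEE Conference on Decision and Control* (2010).

[11] L. Moreau, Stability of continuous-time distributed consensus algorithms, *Proc. IEEE Conference on Decision and Control* (2004).

[12] P. B. Mucha, J. Peszek, A fuzzy $q$-closest alignment model, arXiv:2210.05319.

[13] R. Olfati-Saber, J. A. Fax, R. M. Murray, Consensus and cooperation in networked multi-agent systems, *Proc. IEEE* 95 (2007).

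[14] T. Schibler, S. Suri, J. Xue, Embedding graphs as Euclidean kNN-graphs, arXiv:2504.06503.
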